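\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\erm{\mathrm{e}}
\def\drm{\mathrm{d}}
\def\eps{\varepsilon}

\title{Closed-Loop Equilibria of the Finite-Player\\ Capacity Expansion Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $n$-player game behind the mean field capacity expansion model of Hubert, Lolas and Sircar, when producers react to each other's capacities. In the reversible version of the game, which has no sign constraints, we construct a Markov perfect equilibrium for every $n$, every finite or infinite horizon, and every smooth non-increasing price with bounded derivatives. Given total capacity, a producer's value is affine in its own capacity, with a slope that solves the mean field master equation exactly. The industry value solves a one-dimensional penalized monopoly problem. For a finite horizon and producers of size $O(1/n)$, the optimality system of the continuum approximation used by these authors reproduces this equilibrium up to $O(n^{-2})$. With irreversible installation, the horizon is decisive. For an infinite horizon, we construct a Lipschitz equilibrium on the whole state space when the net margin has increasing elasticity and crowding is strong enough, with an explicit bound for linear prices. For a finite horizon and a smooth price with negative slope at zero, no equilibrium is locally Lipschitz on the closed orthant, unless installation is never profitable.
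\end{abstract}

\section{Introduction}

Renewable producers compete in two markets at once. Each new plant lowers the price of electricity for all of them, and each construction project raises the price of equipment and labor. Installed capacities are largely public, so a producer can expect its rivals to respond to what it builds. A theory of long-term investment should account for these responses, which calls for closed-loop, or Markov perfect, equilibria.

Such equilibria are hard to obtain. Spence (1979) \cite{spence} and Fudenberg and Tirole (1983) \cite{ft} study irreversible investment with linear costs and no depreciation. Fershtman and Muller (1984) \cite{fm} allow general revenues but use open-loop strategies. Reynolds (1987, 1991) \cite{r87,r91} finds feedback equilibria in linear-quadratic models with private adjustment costs. Micheli, Muhle-Karbe and Neuman (2023) \cite{mmn} do so in a linear-quadratic trading game with a small common price impact, a cost of the form considered here. Steg (2024) \cite{steg} treats singular investment under uncertainty, and Dockner and Wagener (2014) \cite{dw} treat nonlinear games with a single shared stock. With one stock per firm and a nonlinear price, one faces $n$ coupled Hamilton--Jacobi equations in $n$ variables. Bressan and Shen (2004) \cite{bs} showed that such systems are often ill-posed, and Averboukh (2010) \cite{av} gives an example with no classical solution.

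Mean field games avoid this difficulty by passing to a continuum of producers. Alasseur, Basei, Bertucci and Cecchin (2023) \cite{abbc} describe reversible capacity expansion over an infinite horizon by a scalar master equation. Our starting point is the work of Hubert, Lolas and Sircar (2025) \cite{hls}, who formulate a finite-horizon game with heterogeneous producers, irreversible installation, and a unit cost that increases with the aggregate installation rate. They note that this game is difficult even with two players. Following Li, Reppen and Sircar (2024) \cite{lrs}, they replace each sum over rivals by a multiple of a continuum mean.

We return to the finite-player game. In general, a master equation gives only an approximate solution of the Nash system, as in Cardaliaguet, Delarue, Lasry and Lions (2019) \cite{cdll}. Our main observation is that the crowding cost of \cite{hls} turns it into an exact change of variables, for every number of players. This leads to three results, which to our knowledge are new.

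First, we solve the reversible game for any smooth non-increasing price with bounded derivatives, without concavity or smallness conditions (Theorem \ref{thm:rev}). The equilibrium is determined by two scalar equations in total capacity. For a finite horizon and producers of size $O(1/n)$, the approximation of \cite{hls} is then accurate to order $n^{-2}$, whereas the classical mean field limit generally has an error of order $n^{-1}$ (Theorem \ref{thm:approx}). Two features of the solution have precedents. Values linear in own capital are classical for price-taking firms, see Lucas and Prescott (1971) \cite{lp}. Representations of an oligopoly by a fictitious monopoly are studied by Slade (1994) \cite{slade} and, for Markov equilibria with a shared resource, by Rinc\'on-Zapatero (2024) \cite{rz}.

Second, for irreversible installation over an infinite horizon, we construct a Lipschitz equilibrium on the whole orthant, including the states where the constraint binds. This requires an elasticity condition and strong crowding (Theorem \ref{thm:irr}). For linear prices the strategies are explicit, and we find exactly when they form an equilibrium (Proposition \ref{prop:lin}).

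Third, the game as posed in \cite{hls}, irreversible and with a finite horizon, has no equilibrium that is locally Lipschitz on the closed orthant (Theorem \ref{thm:none}). This holds for every level of crowding and every smooth price with negative slope at zero, as soon as installation is profitable at some state. The obstruction arises where two producers should stop installing at the same time.

Section \ref{sec:model} presents the game and the reduction. Section \ref{sec:rev} treats reversible installation. Sections \ref{sec:inf} and \ref{sec:fin} treat irreversible installation over infinite and finite horizons, and Section \ref{sec:concl} lists what remains open.

\section{Model formulation}\label{sec:model}

There are $n\ge2$ producers ($n=N+1$ in \cite{hls}) and a horizon $T\in(0,\infty]$. Producer $i$ has capacity $x_i$ and installs at rate $\nu_i$, so that
\[
\dot x_i=\nu_i-\delta x_i,\qquad X:=\sum_{j=1}^n x_j,\qquad K:=\sum_{j=1}^n\nu_j .
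\]
Starting from $(t,x)$, it maximizes
\[
\int_t^T\erm^{-r(s-t)}\Big(h\big(P(X)-c\big)x_i-\nu_i(\alpha+\beta K)\Big)\drm s,
\]
where $r,\delta,h,c,\alpha,\beta>0$. In the \emph{irreversible} game, $\nu\in\R_+^n$ and $x\in\R_+^n$, with $\R_+=[0,\infty)$. In the \emph{reversible} game, both range over $\R^n$: capacity can be sold at the unit price $\alpha+\beta K$, and short positions are allowed. Throughout, the price $P$ is smooth, Lipschitz and non-increasing on the range of $X$.

We introduce the notation
\[
\eps:=1/\beta,\qquad f(X):=h\big(P(X)-c\big)-(r+\delta)\alpha,
\]
and call $f$ the net margin. After an integration by parts, the objective equals the constant $\alpha x_i(t)$ plus
\begin{equation}\label{eq:J}
J_i:=\int_t^T\erm^{-r(s-t)}\big(x_if(X)-\beta\nu_iK\big)\drm s-\alpha\,\erm^{-r(T-t)}x_i(T).
\end{equation}
All payoffs below refer to $J_i$. When $T=\infty$, terminal terms are omitted and value functions do not depend on $t$.

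A path is \emph{admissible} if it respects the sign constraints, when present, and $\|\nu\|^2:=\int_t^T\erm^{-r(s-t)}|\nu|^2\drm s<\infty$. Differentiating $\erm^{-r(s-t)}|x(s)|^2$ gives
\begin{equation}\label{eq:energy}
\|x\|^2+\sup_s\erm^{-r(s-t)}|x(s)|^2\le C\big(|x(t)|^2+\|\nu\|^2\big).
\end{equation}
Thus $J_i$ is finite. If $T=\infty$ and $V$ has at most quadratic growth, then $\erm^{-rs}V(x(s))\to0$ along a sequence $s\to\infty$.

\begin{definition}
A Borel profile $\phi=(\phi_i(t,x))_{i\le n}$ is a \emph{Markov perfect equilibrium}, with values $(V_i)_{i\le n}$, if the following hold from every $(t,x)$.
\begin{enumerate}
\item[$(i)$] There is an admissible path with $\nu=\phi(s,x(s))$ a.e., and $J_i=V_i(t,x)$ for all $i$ on every such path.
\item[$(ii)$] $J_i\le V_i(t,x)$ on every admissible path with $\nu_j=\phi_j(s,x(s))$ a.e.\ for all $j\ne i$.
\end{enumerate}
\end{definition}

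Writing $\partial_j=\partial/\partial x_j$ and $K=\sum_j\phi_j$, the associated Nash system is
\begin{equation}\label{eq:nash}
rV_i=\partial_tV_i+x_if(X)-\beta\phi_iK+\sum_j(\phi_j-\delta x_j)\partial_jV_i,\qquad z_i:=\partial_iV_i-\beta K .
\end{equation}
The rate $\phi_i$ must maximize $v\mapsto v\big(\partial_iV_i-\beta v-\beta\sum_{j\ne i}\phi_j\big)$. This means $\beta\phi_i=z_i$ in the reversible game and $\beta\phi_i=z_i^+$ in the irreversible game. For a locally Lipschitz equilibrium, this condition is necessary at every interior point where $V_i$ is differentiable, as one sees by letting producer $i$ use a constant rate for a short time.

For $0\le k\le n$, let $(S_k)$ denote the system \eqref{eq:nash} with $\beta\phi_i=z_i$ for $i\le k$ and $\phi_i=0$ for $i>k$. In this system, $\beta K=\frac1{k+1}\sum_{i\le k}\partial_iV_i$.

In our notation, the master equation of \cite{abbc} for the net value $U(t,X)$ of one unit of capacity in a competitive industry reads
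\begin{equation}\label{eq:master}
(r+\delta)U=U_t+(\eps U-\delta X)U_X+f(X),\qquad U(T,\cdot)=-\alpha .
\end{equation}
It does not involve $n$. By the chain rule, any solution satisfies
\begin{equation}\label{eq:key}
\Big(\frac{\drm}{\drm t}-r\Big)(x_iU)+x_if(X)-\beta\nu_iK=\eps\,(U-\beta K)(\beta\nu_i-x_iU_X)
\end{equation}
along \emph{every} path of the $n$-player game. To interpret this identity, set
\[
G:=U-XU_X,\qquad w_i:=\beta\nu_i-x_iU_X .
\]
The right-hand side is then $\eps w_i(G-\sum_jw_j)$. This is the payoff of a Cournot game with linear demand, whose intercept depends on the capacities only through $X$.

\begin{lemma}\label{lem:red}
Let $1\le k\le n$, $y=(x_{k+1},\dots,x_n)$ and $Y=\sum_{j>k}x_j$. Let $U$ solve the equation in \eqref{eq:master}, and let $A(t,X,y)$ solve
\begin{equation}\label{eq:A}
rA=A_t+(\eps U-\delta X)A_X-\delta y\cdot\nabla_yA+\eps m^2,\qquad m:=\frac{G+YU_X-kA_X}{k+1}.
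\end{equation}
Then $V_i=x_iU+A$, $i\le k$, satisfy the first $k$ equations of $(S_k)$, with
\begin{equation}\label{eq:z}
z_i=m+A_X+x_iU_X,\qquad \beta K=U-m .
\end{equation}
If a producer $i\le k$ uses an arbitrary rate $\nu_i$ while the others follow $\phi$, then
\begin{equation}\label{eq:loss}
\Big(\frac{\drm}{\drm t}-r\Big)V_i+x_if(X)-\beta\nu_iK=-\beta(\nu_i-\phi_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Summing $\partial_iV_i=U+x_iU_X+A_X$ over $i\le k$ gives \eqref{eq:z}. Since $\dot y=-\delta y$, equation \eqref{eq:A} gives $(\frac{\drm}{\drm t}-r)A=-\eps(U-\beta K)A_X-\eps m^2$. Adding \eqref{eq:key}, the left-hand side of \eqref{eq:loss} is
\[
\eps(U-\beta K)(\beta\nu_i-x_iU_X-A_X)-\eps m^2=\eps(m-d)(m+d)-\eps m^2,
\]
where $d=\beta(\nu_i-\phi_i)$. This proves \eqref{eq:loss}, and the case $d=0$ is \eqref{eq:nash}.
\end{proof}

\section{Reversible installation}\label{sec:rev}

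In this section $T\in(0,\infty]$, and we make the following assumption.

\begin{assumption}\label{ass:rev}
Each derivative $P^{(k)}$, $k\ge1$, is bounded on $\R$.
\end{assumption}

This covers linear prices. It also covers the price $p/(X+\kappa)$, $\kappa>0$, of \cite{abbc}, once it is suitably extended to $X<0$.

\subsection{Theoretical results}

We first record the solvability of \eqref{eq:master}. Similar statements appear in \cite[Proposition 3]{abbc} and \cite[Section 3.1]{hls}.

\begin{lemma}\label{lem:U}
Equation \eqref{eq:master} has a smooth solution with $U_X\le0$ and $|U|\le C(1+|X|)$, whose derivatives $\partial_X^kU$, $k\ge1$, are bounded.
\end{lemma}

\begin{proof}
For $T<\infty$, solve
\begin{equation}\label{eq:char}
\dot X=\eps u-\delta X,\qquad \dot u=(r+\delta)u-f(X)
\end{equation}
backward from $(\xi,-\alpha)$. Since $f'\le0$, the pair $(\partial_\xi X,-\partial_\xi u)$ solves a cooperative linear system in backward time, and so $\partial_\xi X\ge1$ and $\partial_\xi u\le0$. Hence $U(t,X_t):=u_t$ defines a smooth solution for all $t\le T$, with $U_X\le0$. Along characteristics,
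\[
\frac{\drm}{\drm t}\partial_X^kU=\big(r+(k+1)\delta-c_k\eps U_X\big)\partial_X^kU-f^{(k)}+Q_k,
\]
where $c_k>0$ and $Q_k$ is a polynomial in the $\partial^j_XU$ with $2\le j<k$. By induction, these derivatives are bounded uniformly in $T$.

Let $X^*$ solve $f(X^*)=(r+\delta)\beta\delta X^*$. Both $U(t,X^*)-\beta\delta X^*$ and the value of $U_t$ along a characteristic solve $\dot g=(r+\delta-\eps U_X)g$. The first fact gives $|U|\le C(1+|X|)$ uniformly in $T$. Since $U_X\le 0$, forward characteristics then satisfy $|X_s|\le C+|X_t|$. The second fact now gives $|U_t|\le C(1+|X|)\erm^{-(r+\delta)(T-t)}$. Therefore $U$ converges to a stationary solution with the same bounds as $T-t\to\infty$.
\end{proof}

Consider a monopolist who installs at rate $v$ and is penalized for departing from the competitive rate $\eps U$. With $\dot Z=v-\delta Z$ and $Z_t=X$, its value is
\begin{multline}\label{eq:W}
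W(t,X):=\sup_{\|v\|<\infty}\bigg\{\int_t^T\erm^{-r(s-t)}\Big(Zf(Z)-\beta v^2-\frac{(n-1)^2}{4n}\beta\big(v-\eps U(s,Z)\big)^2\Big)\drm s\\
-\alpha\,\erm^{-r(T-t)}Z_T\bigg\}.
\end{multline}
This problem need not be concave, so $W$ may have kinks. We write $W_X$ for its left derivative.

\begin{theorem}\label{thm:rev}
Under Assumption \ref{ass:rev}, for every $n\ge2$ and $T\in(0,\infty]$, the profile
\begin{equation}\label{eq:phi}
\phi_i(t,x)=\frac{W_X+(n-1)U}{\beta\,n(n+1)}+\frac{U_X}{\beta}\Big(x_i-\frac Xn\Big)
\end{equation}
is a Markov perfect equilibrium of the reversible game, with values
\[
V_i(t,x)=\frac1nW(t,X)+\Big(x_i-\frac Xn\Big)U(t,X).
\]
\end{theorem}

The proof uses a few properties of $W$. Since $Zf(Z)\le Zf(0)$, estimate \eqref{eq:energy} shows that for every $C_0$ there is $C$, independent of $n$ and of $\tau$, such that
\begin{multline}\label{eq:coer}
\int_t^\tau\erm^{-r(s-t)}\big(Zf(Z)-\beta v^2\big)\drm s+C_0\erm^{-r(\tau-t)}(1+|Z_\tau|)\\
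\le C(1+|X|)-\frac\beta2\int_t^\tau\erm^{-r(s-t)}v^2\drm s .
\end{multline}
Moreover, \eqref{eq:key} for a single producer, with $e:=\eps U-v$, gives
\begin{equation}\label{eq:W2}
W=XU+\sup_e\int_t^T\erm^{-r(s-t)}\Big(e\,G(s,Z)-\frac{(n+1)^2}{4n}\beta e^2\Big)\drm s,\qquad \dot Z=\eps U-\delta Z-e .
\end{equation}
Hence $XU\le W\le C(1+|X|)$. Call a control \emph{good} if its payoff is at least $XU$. The supremum may be restricted to good controls. By \eqref{eq:coer}, they satisfy $\|v\|\le C(1+|X|)$, uniformly in $n$.

\begin{lemma}\label{lem:W}
The function $W$ is locally semiconvex for $t<T$, and continuous up to $T$ when $T<\infty$. At each point with $t<T$, there is a number $W_t$ such that $(W_t,W_X)$ is a subgradient of $W$ and
\begin{equation}\label{eq:HJ}
rW=W_t+Xf(X)-\eps U^2+(\eps U-\delta X)W_X+\frac{\eps n}{(n+1)^2}(2U-W_X)^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $T<\infty$, good paths starting in a compact set stay in a compact set. Then \eqref{eq:W2} gives $0\le W-XU\le C(T-t)$ locally, which proves continuity at $T$.

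Fix $t_0<t_1<T$, and let $t$ be near $t_0$ and $X$ bounded. Write a path on $[t,t_1]$ as $Z_s=(1-\sigma)X+\zeta(\sigma)$, where $\sigma=(s-t)/(t_1-t)$ and $\zeta(0)=0$. Let $F_\zeta(t,X)$ be its running payoff plus $\erm^{-r(t_1-t)}W(t_1,\zeta(1))$. By dynamic programming and the bound on good controls, $W=\sup_\zeta F_\zeta$, with $\zeta$ in a fixed bounded subset of $H^1(0,1)$. The integrand in $F_\zeta$ is a quadratic polynomial in $\zeta'$ with coefficients smooth in $(t,X,\sigma,\zeta)$. So the $F_\zeta$ are bounded in $C^2$, and $W$ is locally semiconvex.

At points of differentiability, dynamic programming gives the Hamilton--Jacobi--Bellman equation of \eqref{eq:W}, which is \eqref{eq:HJ}. It therefore holds for every limit of gradients. For a semiconvex function, such limits are subgradients, and each one-sided directional derivative is attained by one of them \cite[Section 3.3]{cs}. The direction of decreasing $X$ gives the claim.
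\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
Put $A=(W-XU)/n$, so that $V_i=x_iU+A$, and define $(A_t,A_X)$ from the pair $(W_t,W_X)$ of Lemma \ref{lem:W}. For $k=n$ we have $m=(2U-W_X)/(n+1)$. Using \eqref{eq:master}, equation \eqref{eq:HJ} becomes \eqref{eq:A}, and \eqref{eq:phi} becomes
\begin{equation}\label{eq:phi2}
\beta\phi_i=m+A_X+x_iU_X=\frac{G+A_X}{n+1}+x_iU_X .
\end{equation}

Along an absolutely continuous path, both $X_s$ and $W(s,X_s)$ are differentiable for a.e.\ $s$. At such a time, the subgradient inequality on both sides of $s$ gives $\frac{\drm}{\drm s}W(s,X_s)=W_t+W_X\dot X_s$. The proof of \eqref{eq:loss} thus applies a.e., even if the path follows a kink. Integrating, we find that on every admissible path where the rivals of $i$ follow $\phi$,
\[
J_i=V_i(t,x)-\beta\int_t^T\erm^{-r(s-t)}(\nu_i-\phi_i)^2\drm s .
\]

It remains to construct an admissible path generated by $\phi$. Its total capacity must solve
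\[
\dot X=F(s,X):=\frac{W_X+(n-1)U}{\beta(n+1)}-\delta X .
\]
By semiconvexity, $F$ is locally bounded and left-continuous in $X$, and locally $F+LX$ is non-decreasing in $X$ for some $L$. On a short time interval, the map
\[
(Z_s)\longmapsto\Big(\erm^{-L(s-t)}X_t+\int_t^s\erm^{-L(s-\sigma)}\big(F(\sigma,Z_\sigma)+LZ_\sigma\big)\drm\sigma\Big)
\]
is order preserving and sends the set of paths with values in $[X_t-1,X_t+1]$ into itself. Its iterates from the constant $X_t-1$ increase, and their limit is a solution by left-continuity.

Along any solution, \eqref{eq:HJ} gives $(\frac{\drm}{\drm s}-r)W+Xf(X)-\beta K^2=0$. With \eqref{eq:coer} and $XU\le W\le C(1+|X|)$, this bounds $\int_t^\tau\erm^{-r(s-t)}K^2\drm s$ uniformly in $\tau$ and $n$. The solution therefore extends up to $T$, with $\|K\|<\infty$. Finally,
\begin{equation}\label{eq:gap}
\frac{\drm}{\drm s}\Big(x_i-\frac Xn\Big)=(\eps U_X-\delta)\Big(x_i-\frac Xn\Big),
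\end{equation}
so $x_i-X/n$ and $\nu_i-K/n$ are bounded. The path is admissible.
\end{proof}

In this equilibrium, the dynamics of total capacity do not depend on how it is distributed. By \eqref{eq:gap}, differences in size decay at the rate $\delta+|U_X|/\beta$. Since the penalty in \eqref{eq:W} increases with $n$, the industry value $\sum_iV_i=W$ is non-increasing in the number of producers.

\subsection{Linear price function}

For $P(X)=d_1-d_2X$, we have $U=G(t)-\beta\mu(t)X$, where
\begin{equation}\label{eq:ric}
\dot\mu=(r+2\delta+\mu)\mu-\eps hd_2,\qquad \dot G=(r+\delta+\mu)G-f(0),\qquad \mu(T)=0,\quad G(T)=-\alpha .
\end{equation}
As $G$ does not depend on $X$, \eqref{eq:W2} gives $A_X=0$, and \eqref{eq:phi2} reduces to
\[
\phi_i=\frac{G(t)}{\beta(n+1)}-\mu(t)x_i .
\]
No producer reacts to its rivals, so the equilibrium is also an open-loop equilibrium. In the reversible game, the strategic responses in \eqref{eq:phi} come entirely from the curvature of the price.

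\subsection{Connection to the mean field approximation}

In the approximation of \cite[Section 4]{hls}, a representative producer faces the aggregates $x+(n-1)\bar x$ and $\nu+(n-1)\bar\nu$, and takes the means $\bar x,\bar\nu$ as given. We use the empirical distribution of the $x_i(0)$ as initial law, and bars denote averages over $i$. Without sign constraints, the Pontryagin system of this approximation is
\begin{equation}\label{eq:cag}
\begin{aligned}
&\dot{\tilde x}_i=\tilde\nu_i-\delta\tilde x_i,\qquad u_i=\beta\big(2\tilde\nu_i+(n-1)\bar\nu\big),&&\tilde x_i(0)=x_i(0),\\
&\dot u_i=(r+\delta)u_i-f(Y_i)-\tilde x_if'(Y_i),\qquad Y_i:=\tilde x_i+(n-1)\bar x,\quad&& u_i(T)=-\alpha .
\end{aligned}
\end{equation}
We write $\tilde X=n\bar x$ and $\tilde K=n\bar\nu$. The classical mean field path $X^\infty$ solves $\dot X^\infty=\eps U-\delta X^\infty$ with $X^\infty_0=X_0$.

\begin{theorem}\label{thm:approx}
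Let $T<\infty$ and $M>0$, and let Assumption \ref{ass:rev} hold. There are $C$ and $n_0$ such that, for $n\ge n_0$ and initial capacities in $[0,M/n]$, system \eqref{eq:cag} has a solution with
\[
\sup_{t\le T}\Big(|X_t-\tilde X_t|+\max_i|x_i(t)-\tilde x_i(t)|\Big)\le\frac C{n^2}
\]
for every equilibrium path $x$ of Theorem \ref{thm:rev}. In comparison, $X=X^\infty+\Gamma/n+O(n^{-2})$, where $\dot\Gamma=(\eps U_X-\delta)\Gamma-\eps G$ along $X^\infty$ and $\Gamma_0=0$.
\end{theorem}

\begin{proof}
Equilibrium paths and good paths stay in a compact set independent of $n$. For a good control, the integral in \eqref{eq:W2} is non-negative, so $\|e\|\le C/n$. If the same $e$ is used from a nearby point $X'$, the two paths stay within $|X-X'|$ of each other, and the integral changes by at most $C|X-X'|/n$. Thus $|A_X|\le Cn^{-2}$ on compact sets. Summing \eqref{eq:phi2} gives
\begin{equation}\label{eq:Kexp}
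\beta K=U-\frac G{n+1}+O(n^{-2}).
\end{equation}
The expansion around $X^\infty$ follows from Gronwall's lemma.

In \eqref{eq:cag}, put $\zeta_i=2\tilde x_i-\bar x$ and $u_i=U+\zeta_iU_X+g_i$, with $U$ evaluated at $(t,\tilde X)$. The relation between $u$ and $\tilde\nu$ becomes
\begin{equation}\label{eq:fwd}
\beta\tilde K=U-\frac{G-n\bar g}{n+1},\qquad \beta(\tilde\nu_i-\bar\nu)=U_X(\tilde x_i-\bar x)+\frac{g_i-\bar g}2 .
\end{equation}
Note that $\dot\zeta_i=\eps u_i-\tilde K-\delta\zeta_i$. Using \eqref{eq:master} and its $X$-derivative, the equation for $u_i$ becomes
\begin{equation}\label{eq:bwd}
\dot g_i=(r+\delta-\eps U_X)g_i+\varrho_i,\qquad g_i(T)=0,
\end{equation}
where
\[
\varrho_i=(\eps U-\tilde K)\zeta_iU_{XX}+f(\tilde X)+\zeta_if'(\tilde X)-f(Y_i)-\tilde x_if'(Y_i).
\]
Take a continuous $g$ with $\sup_{i,t}|g_i|\le1/n$. The path defined by \eqref{eq:fwd} satisfies $|\tilde x_i|\le C/n$ and $|\eps U-\tilde K|\le C/n$. Since $Y_i=\tilde X+\tilde x_i-\bar x$, Taylor's formula gives $|\varrho_i|\le Cn^{-2}$. Solving \eqref{eq:bwd} along this path returns a new $g$ whose components are $O(n^{-2})$ in $C^1$. For large $n$, Schauder's theorem gives a fixed point, and so a solution of \eqref{eq:cag} with $g_i=O(n^{-2})$. We conclude by comparing \eqref{eq:fwd} with \eqref{eq:Kexp} and \eqref{eq:gap}, again by Gronwall's lemma.
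\end{proof}

Applying Gronwall's lemma directly to \eqref{eq:bwd} gives the same rate for any solution of \eqref{eq:cag} whose capacities remain $O(1/n)$.

\section{Irreversible installation: infinite horizon}\label{sec:inf}

We now impose $\nu_i\ge0$ and take $T=\infty$. A large producer may then be idle, and its capacity acts as a commitment toward its rivals.

\begin{assumption}\label{ass:irr}
We have $P'<0$ on $\R_+$, $f(0)>0$, and $f(X)<0$ for large $X$. The elasticity $-Xf'(X)/f(X)$ is strictly increasing on $\{f>0\}$.
\end{assumption}

Both $d_1-d_2X$ and $p/(X+\kappa)$ satisfy this assumption as soon as $f(0)>0$.

\subsection{Theoretical results}

\begin{theorem}\label{thm:irr}
Let $T=\infty$ and $n\ge2$, and let Assumption \ref{ass:irr} hold. There is $\beta_0$, depending on $n,r,\delta,f$, such that for $\beta\ge\beta_0$ the irreversible game has a stationary, symmetric Markov perfect equilibrium that is Lipschitz on $\R^n_+$. In this equilibrium, smaller producers install at least as fast as larger ones, a producer who has started installing never stops, and all producers install after a finite time.
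\end{theorem}

We need a verification lemma and a single crossing property.

\begin{lemma}\label{lem:ver}
Let $\phi:\R_+^n\to\R_+^n$ be bounded and Lipschitz, and let $V$ be continuous with at most quadratic growth. Suppose that $\R_+^n$ is a finite union of closed sets, on each of which $V$ agrees with a $C^1$ function satisfying \eqref{eq:nash} with $\beta\phi_i=z_i^+$. Then $\phi$ is a Markov perfect equilibrium with values $V$.
\end{lemma}

\begin{proof}
The profile generates admissible paths, and $V$ is locally Lipschitz. Two absolutely continuous functions have the same derivative a.e.\ on the set where they agree. So the derivative of $V_i$ along a path is given a.e.\ by the $C^1$ function of a piece containing the current state. As $\phi_i$ maximizes the Hamiltonian of producer $i$, we obtain $(\frac{\drm}{\drm t}-r)V_i+x_if-\beta\nu_iK\le0$ when the rivals follow $\phi$, with equality if $\nu_i=\phi_i$. It remains to integrate.
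\end{proof}

Let $U^\circ(X):=\int_0^\infty\erm^{-(r+\delta)t}f(X\erm^{-\delta t})\drm t$, which solves \eqref{eq:master} for $\eps=0$. Note that $U^\circ_X<0$.

\begin{lemma}\label{lem:cross}
There are $0<X_-<X_+$ with $f(X_+)<0$ and the following property. For every $\sigma\in[0,n+1]$, the function $\psi_\sigma:=U^\circ+\sigma XU^\circ_X$ has a unique zero on $\R_+$. This zero lies in $(X_-,X_+)$, and $\psi_\sigma'<0$ there.
\end{lemma}

\begin{proof}
By Assumption \ref{ass:irr}, $g_\sigma:=f+\sigma Xf'$ is positive before some point $X_\sigma>0$ and negative after it. We have $\psi_\sigma=\int_0^\infty\erm^{-(r+\delta)t}g_\sigma(X\erm^{-\delta t})\drm t$, so $\psi_\sigma>0$ on $[0,X_\sigma]$. Also $(r+\delta)\psi_\sigma+\delta X\psi_\sigma'=g_\sigma$, so $\psi'_\sigma<0$ at every zero. Finally, $\psi_\sigma(0)=f(0)/(r+\delta)>0$, and $\psi_\sigma\le U^\circ<0$ for large $X$.
\end{proof}

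\begin{proof}[Proof of Theorem \ref{thm:irr}]
We first work in the chamber $\Omega=\{0\le x_1\le\dots\le x_n\}$. We write $x=X\theta$ and set $\mathcal C=\Omega\cap\{X_-\le X\le X_+\}$.

For $k=n,n-1,\dots,0$, we construct a solution $V^k$ of $(S_k)$ that is smooth in $(x,\eps)$ near $\mathcal C\times\{0\}$. It will satisfy $V^k_i=x_iU^\circ$ for all $i$ when $\eps=0$, and
\[
V^k_i=x_iU(X)+A^k(X,x_{k+1},\dots,x_n)\quad\text{for }i\le k .
\]
Let $z^k_j$ be the quantities in \eqref{eq:nash} associated with $V^k$. For $\eps=0$ and $j\ge\max(k,1)$,
\[
z^k_j=\frac{\psi_\sigma(X)}{k+1},\qquad \sigma=(k+1)\theta_j-\sum_{i\le k}\theta_i\in[0,n+1].
\]
Lemma \ref{lem:cross} and compactness then give the following for small $\eps$.
\begin{itemize}
\item[$(*)$] For $j\ge\max(k,1)$, the function $z^k_j$ has exactly one zero on each ray segment of $\mathcal C$. It lies in $(X_-,X_+)$, and the radial derivative there is negative.
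\end{itemize}
For $k\ge1$, we denote the hypersurface $\{z^k_k=0\}$ by $\Sigma_k=\{X=\chi_k(\theta)\}$.

\smallskip
\emph{Step 1: all producers install.} Extend $f$ smoothly to the left of $0$. For $\eps=0$, system \eqref{eq:char} has a hyperbolic saddle whose stable manifold is the graph of $U^\circ$. Compact parts of stable manifolds depend smoothly on parameters. For small $\eps$, we thus obtain an invariant graph $u=U(X)$ over a neighborhood of $[0,X_+]$. Invariance is the stationary equation \eqref{eq:master}, and $U_X<0$.

For $k=n$, equation \eqref{eq:A} has the form $rA=H(X,A_X)$, with $H(X,p)=-\delta Xp$ when $\eps=0$. The same argument, applied to $\dot X=H_p$, $\dot p=rp-H_X$, gives an invariant graph $p=a(X)$ that vanishes for $\eps=0$. Invariance reads $a'H_p+H_X=ra$. Hence $A^n:=H(X,a)/r$ has derivative $a$ and solves \eqref{eq:A}. Lemma \ref{lem:red} provides $V^n$ near $\Omega\cap\{X\le X_+\}$. For small $\eps$, we have $z_n^n>0$ when $X\le X_-$.

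\smallskip
\emph{Step 2: from $k$ to $k-1$.} Let $k\ge2$. By \eqref{eq:z}, $z_k^k$ depends only on $(X,x_k,\dots,x_n)$, which are the variables of $A^{k-1}$. In these variables, we solve the scalar equation \eqref{eq:A} for $A^{k-1}$, with $A^{k-1}=A^k$ on $\Sigma_k$. For $\eps=0$ this equation is linear. Its characteristics are the rays through the origin, and each ray through the projection of $\mathcal C$ meets $\Sigma_k$ once and transversally. For small $\eps$, the implicit function theorem determines the normal derivative on $\Sigma_k$, and the characteristic map remains a diffeomorphism onto a neighborhood of this compact projection. This gives $A^{k-1}$, smooth in all variables and zero for $\eps=0$.

By Lemma \ref{lem:red}, the first $k-1$ equations of $(S_{k-1})$ hold, and the rates are now known and of order $\eps$. If $k=1$, the rates are zero. The equations for $V_j^{k-1}$, $j\ge k$, are then linear transport equations. We solve them in the same way, with $V^{k-1}_j=V^k_j$ on $\Sigma_k$.

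We claim that
\begin{equation}\label{eq:paste}
\nabla V^{k-1}=\nabla V^k\quad\text{and}\quad z^{k-1}=z^k\quad\text{on }\Sigma_k .
\end{equation}
Since $V^{k-1}=V^k$ on $\Sigma_k$, we have $\nabla(V_i^{k-1}-V_i^k)=\lambda_i\mathbf n$ there, with $\mathbf n$ the unit normal. Since $z_k^k=0$, both functions satisfy $(S_{k-1})$ at points of $\Sigma_k$. Subtracting the equations gives $\delta|x\cdot\mathbf n|\,|\lambda_i|\le C\eps\max_j|\lambda_j|$. By transversality, $\lambda=0$ for small $\eps$, and \eqref{eq:paste} follows.

\smallskip
\emph{Step 3: the sign conditions.} On $\Sigma_{k+1}$, \eqref{eq:paste} and \eqref{eq:z} give
\[
z_k^k=z_k^{k+1}=(x_k-x_{k+1})U_X\ge0 .
\]
By $(*)$, $\chi_{k+1}\le\chi_k$, with equality when $x_k=x_{k+1}$. Put $\chi_{n+1}=0$ and $\chi_0=\infty$, and let $\mathcal R_k=\Omega\cap\{\chi_{k+1}\le X\le\chi_k\}$. Extend $V^0$ to $X\ge X_+$ by solving the linear system $(S_0)$ along rays. It has at most quadratic growth.

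On $\mathcal R_k$ and for $i\le k$, we have $z_i^k\ge z_k^k\ge0$. For $j>k$, we show by downward induction on $k$ that $z_j^k\le0$ when $\chi_{k+1}\le X\le X_+$. At $X=\chi_{k+1}$ we have $z_j^k=z_j^{k+1}$. This is zero if $j=k+1$, and non-positive by induction if $j>k+1$. Property $(*)$ extends the inequality to larger $X$. It persists beyond $X_+$ because
\[
(r+\delta)z_j^0+\delta x\cdot\nabla z^0_j=f(X)+x_jf'(X)<0\quad\text{for }X\ge X_+ .
\]
So the rates of $V^k$ satisfy $\beta\phi_i=(z^k_i)^+$ on $\mathcal R_k$, for every $i$.

\smallskip
\emph{Step 4: gluing.} Define $V=V^k$ and $\beta\phi_i=(z_i^k)^+$ on $\mathcal R_k$. Both are continuous on $\Omega$, by Step 2. By \eqref{eq:z} and Step 3, $\phi_j\ge\phi_{j+1}$, with equality when $x_j=x_{j+1}$. Hence $\phi$ extends by permutations to a continuous, piecewise smooth profile on $\R_+^n$. It has compact support and is therefore Lipschitz.

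Under its flow, equal capacities stay equal, so $\Omega$ is invariant. As in Lemma \ref{lem:ver}, $V_j$ is the payoff of producer $j$ along this flow. Thus $V_j=V_{j+1}$ when $x_j=x_{j+1}$, and $V$ also extends continuously by permutations. Lemma \ref{lem:ver} shows that $\phi$ is an equilibrium.

In $\Omega$, producer $k$ installs if and only if $X<\chi_k(\theta)$. On $\mathcal C$, the derivative of $X-\chi_k(\theta)$ along the flow is $-\delta X+O(\eps)\le-\delta X_-/2$. Above $X_+$, we have $\dot X=-\delta X$. The last two assertions of the theorem follow.
\end{proof}

\subsection{Linear price function}

Let $P(X)=d_1-d_2X$, with $d_2>0$ and $f(0)>0$. The stationary solution of \eqref{eq:ric} with $\mu>0$ is given by
\[
\mu(r+2\delta+\mu)=hd_2/\beta,\qquad G=f(0)/(r+\delta+\mu).
\]
Put $y_i=\beta\mu x_i$, and let $m=m(y)$ be the unique solution of
\begin{equation}\label{eq:m}
m+\sum_{j=1}^n\max(m,y_j)=G .
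\end{equation}

\begin{proposition}\label{prop:lin}
The profile $\phi_i=(m-y_i)^+/\beta$ is a Markov perfect equilibrium of the infinite-horizon irreversible game if and only if $(n-1)\mu\le(n+1)\delta$.
\end{proposition}

\begin{proof}
The profile is bounded and Lipschitz, and $\beta K=U-m$. Along its flow, let $k$ be the number of producers with $y_j\le m$, and let $Y$ be the sum of the other $y_j$. Differentiating \eqref{eq:m} gives $(k+1)\dot m=\delta Y\ge0$ a.e. So producer $j$ is idle until the first time $\tau_j$ at which $y_j\le m$, and this inequality persists afterwards. In \eqref{eq:m}, we may therefore replace $y_j(t)$ by $y_j\erm^{-\delta t}$. This gives $m_t=m(y\erm^{-\delta t})\to G/(n+1)>0$, so $\tau_j<\infty$. By \eqref{eq:key}, the payoffs are
\[
V_j=x_jU+\eps v_j(y),\qquad v_j(y)=\int_0^\infty\erm^{-rt}m_t\max(m_t,y_j\erm^{-\delta t})\,\drm t .
\]
Each difference $y_l\erm^{-\delta t}-m_t$ vanishes for at most one $t$. By dominated convergence, $v_j$ is $C^1$, with
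\[
\frac{\partial v_j}{\partial y_j}=\int_0^{\tau_j}\erm^{-(r+\delta)t}\Big(m_t-\frac{y_j(t)}{k+1}\Big)\drm t .
\]
Being payoffs along the flow, the $V_j$ satisfy \eqref{eq:nash}, with $z_j=m-y_j+\mu\,\partial v_j/\partial y_j$.

If $y_j\le m$, then $\tau_j=0$ and $z_j=\beta\phi_j$. Otherwise $y_j-m=\delta\int_0^{\tau_j}\big(y_j(t)+\frac Y{k+1}\big)\drm t$, and so
\[
z_j=\int_0^{\tau_j}\Big[\mu\erm^{-(r+\delta)t}\Big(m_t-\frac{y_j(t)}{k+1}\Big)-\delta\Big(y_j(t)+\frac Y{k+1}\Big)\Big]\drm t .
\]
Before $\tau_j$, we have $m_t\le y_j(t)\le Y$ and $k\le n-1$. The integrand is thus at most $\frac{y_j(t)}{k+1}\big(k\mu-(k+2)\delta\big)$, which is non-positive under the stated condition. Lemma \ref{lem:ver} then applies.

Conversely, fix $y_1,\dots,y_{n-1}\in(0,\frac G{n+1})$ and let $y_n$ decrease to $\frac G{n+1}$. Then $k=n-1$, $\tau_n\to0$, and the integrand tends to $\frac{G}{n(n+1)}\big((n-1)\mu-(n+1)\delta\big)$. If this limit is positive, there are states with $z_n>0=\phi_n$, and $\phi$ is not an equilibrium.
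\end{proof}

The condition holds for every $n$ when $\beta\ge hd_2/(\delta(r+3\delta))$. When it fails, the largest producer gains by installing while it should be idle, because its capacity deters its rivals.

\section{Irreversible installation: finite horizon}\label{sec:fin}

The construction above works because producers only join the set of installers. With a finite horizon they must eventually leave it, and the conclusion is reversed.

\begin{theorem}\label{thm:none}
Let $T<\infty$, $n\ge2$ and $P'(0)<0$. The irreversible game has a Markov perfect equilibrium that is locally Lipschitz on $[0,T]\times\R_+^n$ if and only if
\begin{equation}\label{eq:triv}
h\big(P(0)-c\big)\frac{1-\erm^{-(r+\delta)T}}{r+\delta}\le\alpha .
\end{equation}
In that case, $\phi\equiv0$ is such an equilibrium.
\end{theorem}

Condition \eqref{eq:triv} says that even the first unit of capacity cannot earn more than it costs. It is excluded by \cite[Assumption 3.1]{hls}. To prove the theorem, we magnify an equilibrium near a point where two producers stop together. The next lemma shows that the limiting problem has no solution. In it, $s$ is backward time, $q_i$ is a rescaled rate, and $I_i$ is the rescaled capacity that producer $i$ has yet to install.

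\begin{lemma}\label{lem:local}
Let $\gamma,\eta,\Lambda>0$ and $a>b>0$ satisfy $\eta(3\Lambda+a+b)<\gamma$. For $\{i,j\}=\{1,2\}$ and $(s,\xi)\in\R\times\R^2$, put $L_i=\gamma s-a\xi_i-b\xi_j$. There are no $\Lambda$-Lipschitz functions $q_1,q_2$ on $\R^3$ that vanish on $\{L_1\le0,\,L_2\le0\}$ and satisfy
\begin{equation}\label{eq:local}
2q_i=\big(L_i-\eta\,\partial_{\xi_i}I_j-q_j\big)^+\ \text{ a.e.},\qquad I_j(s,\xi):=\int_{-\infty}^sq_j(s',\xi)\,\drm s' .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such functions exist.

\smallskip
\emph{Step 1: the installation regions.} Put $p_i=L_i-\eta\partial_{\xi_i}I_j$. Solving \eqref{eq:local} for $q$ gives
\[
q_i=\Big(\min\Big\{\frac{p_i}2,\frac{2p_i-p_j}3\Big\}\Big)^+ .
\]
For a.e.\ $\xi$, the function $p_i(\cdot,\xi)$ is Lipschitz, with $|\partial_sp_i-\gamma|=\eta|\partial_{\xi_i}q_j|\le\eta\Lambda$. So the minimum above increases in $s$ with slope at least $c_*:=(\gamma-3\eta\Lambda)/3>0$. By continuity of $q_i$, for every $\xi$ there is $\sigma_i(\xi)$ such that $q_i=0$ for $s\le\sigma_i$ and $q_i\ge c_*(s-\sigma_i)$ for $s\ge\sigma_i$. It follows that $\sigma_i$ is $(\Lambda/c_*)$-Lipschitz.

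On the open set $\{s<\sigma_2(\xi)\}$ we have $I_2=0$, and therefore
\[
p_1=L_1,\qquad q_1=\frac{L_1^+}2,\qquad I_1=\frac{(L_1^+)^2}{4\gamma},\qquad p_2=L_2+\frac{\eta b}{2\gamma}L_1^+ .
\]
For a.e.\ $\xi$, we have $p_2=p_1^+/2$ at $s=\sigma_2(\xi)$. This reads $L_2=\omega L_1^+$, where $\omega:=\frac12(1-\eta b/\gamma)\in(0,\frac12)$. Since $L_2-\omega L_1^+$ is strictly increasing in $s$, this equation determines $\sigma_2$. The same argument applies to $\sigma_1$, so $\{q_i>0\}=\{L_i>\omega L_j^+\}$.

Put $w_i=L_i-\omega L_j$, so that $L_i=(w_i+\omega w_j)/(1-\omega^2)$. Both rates are positive in the wedge $\{w_1>0,\,w_2>0\}$, where
\begin{equation}\label{eq:wedge}
2\partial_sI_i+\partial_sI_j+\eta\,\partial_{\xi_i}I_j=L_i .
\end{equation}
On its face $\{w_j=0\}$,
\begin{equation}\label{eq:face}
I_j=\partial_sI_j=0,\qquad I_i=\frac{L_i^2}{4\gamma},\qquad \partial_sI_i=\frac{L_i}2 .
\end{equation}

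\smallskip
\emph{Step 2: reduction to two variables.} The translates of $q$ along the line $\{L_1=L_2=0\}$ are $\Lambda$-Lipschitz and vanish on $\{L_1\le0,\,L_2\le0\}$. Their averages over longer and longer segments of this line have a locally uniform subsequential limit, which is invariant under these translations. Relations \eqref{eq:wedge}--\eqref{eq:face} are affine in $q$ and invariant under the same translations, so they pass to the limit. We use nothing else below, and may thus assume that $I_1,I_2$ depend only on $S=L_1+L_2$ and $D=L_1-L_2$.

\smallskip
\emph{Step 3: ellipticity.} With $I_\pm=I_1\pm I_2$, the sum and difference of \eqref{eq:wedge} are
\[
c_+\partial_SI_++c_0\partial_DI_-=S,\qquad c_-\partial_SI_--c_0\partial_DI_+=D,
\]
where $c_+=6\gamma-\eta(a+b)$, $c_-=2\gamma+\eta(a+b)$ and $c_0=\eta(a-b)$ are positive. These are the Cauchy--Riemann equations for
\[
F=\sqrt{c_+}\Big(I_+-\frac{S^2}{2c_+}+\frac{D^2}{2c_0}\Big)-\mathrm i\sqrt{c_-}\,I_-\quad\text{in the variable}\quad\zeta=S+\mathrm i\frac{\sqrt{c_+c_-}}{c_0}D .
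\]
By Weyl's lemma, $F$ is holomorphic in a sector, and it is continuous up to the boundary. By \eqref{eq:face}, it is homogeneous of degree two on a boundary ray, so it equals a constant multiple of $\zeta^2$ there. By Schwarz reflection, the two agree in the whole sector. Hence $I_2$ is a quadratic form in $(w_1,w_2)$ on the wedge.

Since $\partial_sw_i=\gamma(1-\omega)\neq0$, the conditions on $\{w_2=0\}$ force $I_2$ to be a multiple of $w_2^2$. Those on $\{w_1=0\}$ force $I_2-L_2^2/(4\gamma)$ to be a multiple of $w_1^2$. Then $(w_2+\omega w_1)^2$ has no $w_1w_2$ term, which contradicts $\omega>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:none}]
If nobody installs, producer $i$ receives $x_iU^\circ(t,X)$, where now
\[
U^\circ(t,X):=h\int_t^T\erm^{-(r+\delta)(s-t)}\big(P(X\erm^{-\delta(s-t)})-c\big)\drm s-\alpha .
\]
Its marginal value is $\ell_i:=U^\circ+x_iU^\circ_X\le U^\circ(t,0)$. By the chain rule, on any admissible path,
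\begin{equation}\label{eq:R}
J_i-x_iU^\circ=\int_t^T\erm^{-r(s-t)}\Big(\nu_i(\ell_i-\beta K)+x_iU^\circ_X\sum_{j\ne i}\nu_j\Big)\drm s .
\end{equation}
Under \eqref{eq:triv} we have $\ell_i\le0$ everywhere, so $\phi\equiv0$ is an equilibrium.

Suppose now that \eqref{eq:triv} fails and that $\phi$ is a locally Lipschitz equilibrium. Its flow is locally Lipschitz in the initial data, and so is $R_i:=V_i-x_iU^\circ$. The necessary condition stated after \eqref{eq:nash} gives, a.e.,
\begin{equation}\label{eq:foc}
\ell_i+\partial_iR_i\le\beta(\phi_i+K),\quad\text{with equality where }\phi_i>0 .
\end{equation}

\smallskip
\emph{Step 1: where nobody installs.} Let $\Delta(s)=(s,x\erm^{-\delta(s-t)})$ be a decay curve, with $x\in(0,\infty)^n$. Suppose that $\phi$ vanishes near $\Delta((t_1,T])$ for some $t_1\in[t,T]$, a hypothesis that is empty if $t_1=T$. We claim that
\begin{equation}\label{eq:claim}
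\ell_j(\Delta(t_1))<0\quad\Longrightarrow\quad\phi_j=0\text{ near }\Delta(t_1).
\end{equation}
Given $\tau>0$, equilibrium paths starting close enough to $\Delta(t_1)$ have no installation after $t_1+\tau$. By \eqref{eq:R}, $R_j$ is then an integral over an interval of length at most $2\tau$. The integrand is Lipschitz in the initial state, with a constant independent of $\tau$. Thus $|\partial_jR_j|\le C\tau$ a.e.\ near $\Delta(t_1)$, and \eqref{eq:foc} gives \eqref{eq:claim}.

If all $\ell_j$ are negative on $\Delta([t,T])$, we can apply \eqref{eq:claim} at $T$ and continue backward. We conclude that $\phi$ vanishes near the whole curve.

\smallskip
\emph{Step 2: a point where two producers stop.} Since \eqref{eq:triv} fails, $U^\circ(\cdot,0)$ has a negative derivative and vanishes at some $T^\star\in(0,T)$. Also $U^\circ_X(T^\star,0)<0$. Along decay curves starting near $(T^\star,0)$, each $\ell_j$ decreases strictly until a time beyond $T^\star$, and is negative afterwards. By Step 1, if all $\ell_j$ are negative at an interior point near $(T^\star,0)$, then nobody installs from that point on.

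For small $\rho>0$, let $x^0=(\rho,\rho,2\rho,\dots,2\rho)$, and choose $t_0$ near $T^\star$ such that $\ell_1=\ell_2=0$ at $(t_0,x^0)$. At this point, $\ell_j=\rho U^\circ_X<0$ for $j\ge3$. By Step 1, $\phi(t_0,x^0)=0$, and $\phi_j$ vanishes near $(t_0,x^0)$ for $j\ge3$. Define, at $(t_0,x^0)$,
\[
\gamma=-(\partial_t-\delta x\cdot\nabla)\ell_1,\qquad a=-\partial_1\ell_1,\qquad b=-\partial_2\ell_1,\qquad\eta=-\rho U^\circ_X/\beta>0 .
\]
As $\rho\to0$, both $\gamma$ and $b$ have positive limits, $a-2b\to0$, and $\eta\to0$.

\smallskip
\emph{Step 3: magnification.} For $\lambda>0$, let
\[
\Psi_\lambda(s,\xi)=\Big(t_0-\lambda s,\ \erm^{\delta\lambda s}\big(x^0+\lambda(\xi_1,\xi_2,0,\dots,0)\big)\Big).
\]
Let $\{i,j\}=\{1,2\}$. As $\lambda\to0$, we have $\lambda^{-1}\ell_i\circ\Psi_\lambda\to L_i$. Along a subsequence, $\lambda^{-1}\beta\phi_i\circ\Psi_\lambda\to q_i$ locally uniformly. The $q_i$ vanish on $\{L_1\le0,\,L_2\le0\}$, by Step 2 and continuity. They are $\Lambda$-Lipschitz with $\Lambda$ independent of $\rho$, because $\phi$ is Lipschitz near $(T^\star,0)$. We may therefore assume that $\rho$ was chosen with $a>b>0$ and $\eta(3\Lambda+a+b)<\gamma$.

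Consider the equilibrium path from $\Psi_\lambda(s,\xi)$, with $(s,\xi)$ bounded. During a time $O(\lambda)$ its rates are $O(\lambda)$, so it stays within $O(\lambda^2)$ of the decay curve $\Psi_\lambda(\cdot,\xi)$. Within such a time it reaches a point where all $\ell_l$ are negative, and installation ceases. The first term of \eqref{eq:R} contributes $O(\lambda^3)$. Hence
\[
\lambda^{-2}R_i\circ\Psi_\lambda\longrightarrow-\eta I_j\quad\text{locally uniformly}.
\]
By continuity, the integrated form of \eqref{eq:foc} holds on every segment parallel to the $x_i$-axis, with equality if $\phi_i>0$ on the segment. It thus passes to the limit. We obtain $L_i-\eta\partial_{\xi_i}I_j\le2q_i+q_j$ a.e., with equality a.e.\ on $\{q_i>0\}$. This is \eqref{eq:local}, which contradicts Lemma \ref{lem:local}.
\end{proof}

The term $\eta\,\partial_{\xi_i}I_j$ measures the effect of a producer's capacity on its rival's remaining investment. It is absent from open-loop and mean field formulations, so Theorem \ref{thm:none} does not conflict with the results of \cite{hls}.

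\section{Conclusion}\label{sec:concl}

Under the crowding cost of \cite{hls}, the competitive master equation gives the exact value of a transfer of capacity between installing producers, in each of the equilibria constructed in Sections \ref{sec:rev} and \ref{sec:inf}. Three questions remain open.

First, we do not claim uniqueness. It would be useful to know whether our equilibria are selected by a vanishing noise.

Second, the infinite-horizon irreversible game is solved only under strong crowding. The linear calibration of \cite{hls} has $\mu\approx12$ and $\delta\approx0.07$ per year, well outside the range of Proposition \ref{prop:lin}. The deterrence motive found there should then play a leading role.

Finally, Theorem \ref{thm:none} leaves room for equilibria that are less regular, or whose Lipschitz constants blow up near zero capacity. Their construction would require an understanding of how two producers of nearly equal size decide which one stops first.

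\begin{thebibliography}{99}\itemsep 0pt

\bibitem{abbc} C. Alasseur, M. Basei, C. Bertucci and A. Cecchin. A mean field model for the development of renewable capacities. \emph{Mathematics and Financial Economics} 17, 2023. arXiv:2210.15023.

\bibitem{av} Y. Averboukh. Characterization of feedback Nash equilibrium for differential games. arXiv:1005.0101, 2010.

\bibitem{bs} A. Bressan and W. Shen. Semi-cooperative strategies for differential games. \emph{International Journal of Game Theory} 32:561--593, 2004.

\bibitem{cs} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{cdll} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{dw} E. Dockner and F. Wagener. Markov perfect Nash equilibria in models with a single capital stock. \emph{Economic Theory} 56:585--625, 2014.

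\bibitem{fm} C. Fershtman and E. Muller. Capital accumulation games of infinite duration. \emph{Journal of Economic Theory} 33:322--339, 1984.

\bibitem{ft} D. Fudenberg and J. Tirole. Capital as a commitment: strategic investment to deter mobility. \emph{Journal of Economic Theory} 31:227--250, 1983.

\bibitem{hls} E. Hubert, D. Lolas and R. Sircar. A mean field game for capacity expansion modeling. arXiv:2507.10604, 2025.

\bibitem{lrs} Z. Li, A. M. Reppen and R. Sircar. A mean field games model for cryptocurrency mining. \emph{Management Science} 70:2188--2208, 2024.

\bibitem{lp} R. E. Lucas and E. C. Prescott. Investment under uncertainty. \emph{Econometrica} 39:659--681, 1971.

\bibitem{mmn} A. Micheli, J. Muhle-Karbe and E. Neuman. Closed-loop Nash competition for liquidity. \emph{Mathematical Finance} 33, 2023. arXiv:2112.02961.

\bibitem{r87} S. S. Reynolds. Capacity investment, preemption and commitment in an infinite horizon model. \emph{International Economic Review} 28:69--88, 1987.

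\bibitem{r91} S. S. Reynolds. Dynamic oligopoly with capacity adjustment costs. \emph{Journal of Economic Dynamics and Control} 15:491--514, 1991.

\bibitem{rz} J. P. Rinc\'on-Zapatero. What does a dynamic oligopoly maximize? The continuous time Markov case. arXiv:2407.20810, 2024.

\bibitem{slade} M. E. Slade. What does an oligopoly maximize? \emph{Journal of Industrial Economics} 42:45--61, 1994.

\bibitem{spence} A. M. Spence. Investment strategy and growth in a new market. \emph{Bell Journal of Economics} 10:1--19, 1979.

\bibitem{steg} J.-H. Steg. Strategic irreversible investment. arXiv:2410.17673, 2024.

\end{thebibliography}
\end{document}
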